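# The Greedy Surplus: Sharp Exponents for Uncertainty Herding

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty Herding greedily selects $B$ points from a pool of $N$ samples. Its published guarantee is a $1-1/e$ fraction of the best distribution-level coverage, minus an error that scales as $\sqrt{B/N}$. We determine how far this exponent can be improved, for one round of acquisition with parameters fixed independently of the pool. With the Gaussian kernel, greedy selection always exceeds its $1-1/e$ guarantee on the pool by a constant times the *fifth power* of the optimal coverage, and this power is optimal. The surplus cancels part of the sampling error, leaving $O\big((\frac BN\log\frac{eN}B)^{5/8}\big)$ at fixed confidence, in every dimension and at every lengthscale. We then construct distributions, with $N=B^{1+\gamma}$ for small $\gamma$ and non-constant uncertainty, showing that $5/8$ cannot be increased. For general Lipschitz kernels, the same construction shows that the published exponent $1/2$ is optimal.

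## 1 Introduction

Coverage-based active learning requests labels for points that lie near much of the data. Bae, Oliveira and Sutherland (2025) weight this coverage by a model's uncertainty, and maximize its empirical estimate greedily. Their method, Uncertainty Herding (UHerding), performs well across a wide range of label budgets.

Their analysis adds two losses. Greedy optimization may lose a $1/e$ fraction of the best coverage, and estimating coverage from the pool may lose about $\sqrt{B/N}$ more. It is natural to try to improve each term separately, but that leaves a basic question open: can the two worst cases happen together?

For the Gaussian kernel that UHerding uses, they cannot. Greedy selection approaches $1-1/e$ only if each selected point takes thin slices from many optimal clusters. A Gaussian bump that covers one slice also spills onto the rest of the cluster, and the spill is negligible only when the kernel values involved are small. Small kernel values, in turn, have small sampling variance.

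We identify the exponents of this trade-off. If the optimal coverage is $v$, the smallest possible surplus over $1-1/e$ has order $v^5$. In nearly tight instances, the sampling error is at most about $v\sqrt{B/N}$. The two balance at $v\approx(B/N)^{1/8}$, giving an error of about $(B/N)^{5/8}$.

The matching lower bound needs some care, because noise also *helps* the greedy algorithm by making some optimal points stand out. In our construction the harmful and helpful effects have the same order. The harmful one wins because $1/\sqrt2>1-1/e$.

## 2 Related Work and Background

Let $\mathcal U=(x_1,\dots,x_N)$ be an iid pool from a distribution $P$, with repeated points allowed, and let $B\le N$. As in the guarantee of Bae et al. (2025), the finite labeled set $\mathcal L$, the lengthscale $\sigma$ and the uncertainty function $U$ are fixed independently of the pool. We scale $U$ to lie in $[0,1]$.

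We write $\|x-x'\|$ for the Euclidean distance between feature vectors. Unless stated otherwise, $k(x,x')=\exp(-\|x-x'\|^2/\sigma^2)$. With $\max\emptyset=0$, define
$$h_S(x)=\max_{x'\in\mathcal L\cup S}k(x,x'),\qquad F(S)=\mathbb E[U(x)h_S(x)],\qquad \hat F(S)=\frac1N\sum_{n=1}^NU(x_n)h_S(x_n).$$
Let $F^*$ and $\hat F^*$ be the maxima of $F$ and $\hat F$ over size-$B$ subsets of the pool. UHerding builds $\hat S$ in $B$ steps, each adding a pool point that increases $\hat F$ the most. Ties are broken arbitrarily. Throughout, $\alpha=1-1/e$, and $c,C$ are positive universal constants that may change between occurrences.

**Coverage-based Methods.** UHerding extends MaxHerding (Bae et al., 2024), the case $U\equiv1$, which extends ProbCover (Yehuda et al., 2022). For an $L_\sigma$-Lipschitz kernel with values in $[0,1]$, features in a radius-$R$ ball of $\mathbb R^d$, and $B/N<16R^2$, Bae et al. (2025) show that with probability $1-\delta$,
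$$F(\hat S)\ge\alpha F^*-\Big(2-\frac1e\Big)\sqrt{\frac BN}\left[8L_\sigma+\frac12\sqrt{d\log\frac{R^2N}B+\frac2B\log\frac2\delta}\right].\tag{1}$$

**Greedy Guarantees.** The factor $\alpha$, and tight examples with geometrically decreasing weights, go back to Cornuéjols et al. (1977) and Nemhauser et al. (1978). Both of our constructions use that classical pattern of weights. Better factors hold under curvature (Conforti and Cornuéjols, 1984), under sharpness (Torrico et al., 2020), and for halfplanes (Badanidiyuru et al., 2012). He et al. (2026) apply the classical guarantees to distance-decay objectives.

Closest to our deterministic result, Bhore et al. (2026) beat $\alpha$ for set systems of linear 2-shallow cell complexity, by combining greedy selection with LP rounding. Their analysis also examines nearly tight greedy runs and sets aside an initial segment of large gains. We analyze the unmodified algorithm, in arbitrary dimension.

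**Optimization from Samples.** The usual analysis subtracts a uniform estimation error from the greedy guarantee, giving a square-root rate (Karimi et al., 2017). Hassidim and Singer (2017) show that greedy selection can fail with a noisy value oracle. Our empirical objective, in contrast, is exactly submodular. Our estimation lemmas draw on sample compression (Littlestone and Warmuth, 1986) and stable compression (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). We know of no earlier result identifying the best exponent of $B/N$ in (1).

## 3 Improved Guarantees

We first bound the surplus on a fixed pool, and then use it to pay for sampling error. All proofs are in Appendix A.

### 3.1 The Greedy Surplus

**Definition 1.** The *root mean square coverage* of $S$ is $s(S)=\big(\frac1N\sum_nU(x_n)h_S(x_n)^2\big)^{1/2}$.

By Cauchy–Schwarz, $s(S)\ge\hat F(S)$. We need this larger quantity because it also controls the variance.

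**Theorem 2.** *For the Gaussian kernel, every pool, and every size-$B$ subset $O$ of the pool,*
$$\hat F(\hat S)\ge\Big(\alpha+\frac cB\Big)\hat F(O)+c\,s(\hat S)^5.$$
*In particular, $\hat F(\hat S)\ge\alpha\hat F^*+c(\hat F^*)^5$.*

The $c/B$ term is classical. The fifth power comes from the following observation, in which $X$ is a point of an optimal cluster and $Y$ is the greedy point covering it.

**Lemma 3.** *Fix a point $o$ and $u\in(0,1)$. Let $(X,Y)$ be a random pair with $k(X,o)\ge u$ and $k(X,Y)\ge u$ almost surely. If $X'$ is a copy of $X$ independent of the pair, then $\mathbb E\,k(X',Y)\ge u^5$.*

### 3.2 Paying for Estimation Error

For $\delta\in(0,1)$, set
$$\varepsilon=\frac BN\log\frac{2eN}{B\delta}.$$
The next two lemmas hold for any kernel with values in $[0,1]$.

**Handling the selected set.** A standard compression argument bounds overfitting in terms of $s$.

**Lemma 4.** *Fix $\lambda>0$. With probability at least $1-\delta/2$, every size-$B$ subset $S$ of the pool satisfies*
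$$\hat F(S)-F(S)\le\frac\lambda2s(S)^2+\frac\varepsilon\lambda+\frac BN.$$

**Handling the optimal set.** Theorem 2 does not control the variance of the subset $S^*$ attaining $F^*$, so a union bound is too expensive here. We break ties for $S^*$ by a fixed order on index sets. Deleting other pool points then leaves $S^*$ unchanged, which gives a better bound.

**Lemma 5.** *Fix $\lambda\in(0,1]$. With probability at least $1-\delta/2$,*
$$\hat F(S^*)\ge\Big(1-\frac\lambda2\Big)F^*-\frac{2B}N-\frac{\log(2/\delta)}{\lambda N}.$$

**Theorem 6.** *For the Gaussian kernel, with probability at least $1-\delta$,*
$$F(\hat S)\ge\alpha F^*+c(F^*)^5-C\varepsilon^{5/8}.$$

Unlike (1), this bound does not involve $d$, $R$ or $\sigma$. Once $\varepsilon\le c(F^*)^8$, it gives $F(\hat S)\ge\alpha F^*$ with no error term.

The exponent matters for large batches. For any kernel with values in $[0,1]$, one can take $\lambda=c/B$ in both lemmas, and use $s^2\le\hat F$ with the classical $c/B$ surplus. This gives an error of $CB\varepsilon$, which is the better bound when $B\ll\varepsilon^{-3/8}$.

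## 4 Lower Bounds

### 4.1 The Fifth Power Is Attained

**Proposition 7.** *There is a sequence of pools and Gaussian lengthscales, with $U\equiv1$ and $\mathcal L=\emptyset$, on which $\hat F^*\to0$ and $\hat F(\hat S)\le\alpha\hat F^*+C(\hat F^*)^5$.*

Thus the power in Theorem 2 is optimal even for MaxHerding with no initial labels. The example places data at the edge midpoints of a hypercube. The even vertices cover it well, but the greedy algorithm selects the odd ones.

### 4.2 UHerding Overfits, and the Surplus Cannot Pay for It

**Theorem 8.** *For every $\eta>0$ there is $\gamma_0>0$ with the following property. Fix $\gamma\in(0,\gamma_0]$, let $B$ be sufficiently large, and let $N=\lceil B^{1+\gamma}\rceil$. There are $P$, $U$ and $\mathcal L$, with $|\mathcal L|\le B+1$ and $d,R=O(\log N)$, such that the following hold with probability at least $1-1/N$.*

*(a) For the Gaussian kernel with $\sigma=1$,*
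$$F^*\ge(B/N)^{1/8+\eta}\qquad\text{and}\qquad F(\hat S)\le\alpha F^*-(B/N)^{5/8+\eta}.$$

*(b) For a radial kernel with values in $[0,1]$ and Lipschitz constant $O(\sqrt{\log N})$,*
$$F(\hat S)\le\alpha F^*-\Omega\big(\sqrt{B/N}\,/\log N\big).$$

*Implied constants depend only on $\eta$ and $\gamma$. The smallest distance between labeled points is $1$, so $\sigma=1$ is the lengthscale chosen by UHerding's adaptation rule.*

By part (a), no Gaussian guarantee valid for all $B$ and $N$ has an exponent above $5/8$, even if we allow polynomial factors in $d$, $R$, $L_\sigma$ and $\log N$. It also shows that the power $8$ in the condition $\varepsilon\le c(F^*)^8$ cannot be lowered. By part (b), bound (1) is tight on these instances to within $O(\log^2N)$, so improving its exponent requires an assumption beyond Lipschitz continuity.

The construction gives each misleading choice up to $m$ variants of equal true value, where $m$ is roughly $N/B$. In suitable units, choosing the best-looking variant overfits by nearly $\sqrt{m\log m}/\sqrt2$. Keeping almost all good points from being selected requires a margin just above $\sqrt{m\log m}$, and the algorithm recovers only an $\alpha$ fraction of that margin.

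## 5 Conclusion

The best exponent of $B/N$ in UHerding's one-round $1-1/e$ guarantee, uniformly over $B$ and $N$, is $5/8$ for the Gaussian kernel and $1/2$ for general Lipschitz kernels. The difference comes from a fifth-power surplus forced by Euclidean geometry.

These results concern coverage rather than classifier accuracy, and we have not optimized constants. Theorem 8 uses batches that are a large power of the pool size, and candidates with zero uncertainty. The exact rate for each relation between $B$ and $N$, and the exponent when $U\equiv1$, remain open.

## A Proofs

### A.1 The Greedy Surplus

We rescale so that $\sigma=1$.

**Proof of Lemma 3.** Let $r^2=\log(1/u)$ and $\bar x=\mathbb EX$. Then $\mathbb E\|X-\bar x\|^2\le\mathbb E\|X-o\|^2\le r^2$. The triangle inequality in $L^2$ gives $\mathbb E\|Y-\bar x\|^2\le4r^2$. By independence,
$$\mathbb E\|Y-X'\|^2=\mathbb E\|Y-\bar x\|^2+\mathbb E\|X'-\bar x\|^2\le5r^2.$$
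Jensen's inequality finishes the proof. ∎

**Proof of Theorem 2.** Let $\mu=\frac1N\sum_nU(x_n)\delta_{x_n}$, a measure of mass at most $1$, and write $\mu[\cdot]$ for integrals. Let $g_1,\dots,g_B$ be the greedy points and $O=\{o_1,\dots,o_B\}$. Put
$$h_t=h_{\{g_1,\dots,g_t\}},\quad F_t=\mu[h_t],\quad G_t=F_{t+1}-F_t,\quad V=\mu[h_O],\quad\Delta=F_B-\alpha V,\quad s=s(\hat S).$$
It suffices to show $\Delta\ge cV/B$ and $\Delta\ge cs^5$. The last sentence of the theorem then follows from $s\ge F_B\ge\alpha V$.

*Step 1: a small surplus determines the trajectory.* Partition the pool into cells $A_j$ according to the nearest $o_j$. Let
$$R_j(t)=\mu[\mathbf 1_{A_j}(h_O-h_t)_+],\qquad E_t=\mu[(h_t-h_O)_+].$$
Adding $o_j$ after step $t$ gains at least $R_j(t)$, so $R_j(t)\le G_t$. Also $\sum_jR_j(t)=V-F_t+E_t$. Hence, for $0\le t<B$,
$$z_t:=G_t-\frac{V-F_t}B=\frac1B\Big(E_t+\sum_j(G_t-R_j(t))\Big)\ge0.\tag{2}$$
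With $\rho=1-1/B$ and $0^0=1$, induction gives
$$F_t=(1-\rho^t)V+\rho^tF_0+\sum_{i<t}\rho^{t-1-i}z_i.$$
Take $t=B$, and use $1/e-\rho^B\ge1/(8B)$, $\rho^{B-1}\ge1/e$ and $F_0\le V$. We obtain
$$V/B+F_0+\sum_tz_t\le C\Delta.\tag{3}$$
This proves the first claim. If $\Delta\ge V/8$, then $s^5\le s^2\le F_B\le9\Delta$, so we assume $0<\Delta<V/8$.

For $\tau\in[0,1]$, write $[\tau]=\lfloor B\tau\rfloor$ and $d_j(\tau)=|R_j([\tau])-e^{-\tau}V/B|$. We have $|\rho^{[\tau]}-e^{-\tau}|\le2/B$. By (2), $E_t\le Bz_t$ and $\sum_j|R_j(t)-(V-F_t)/B|\le2Bz_t$. Together with (3), these give
$$\big|F_{[\tau]}-(1-e^{-\tau})V\big|\le C\Delta,\qquad\int_0^1\Big(E_{[\tau]}+\sum_jd_j(\tau)\Big)d\tau\le C\Delta.\tag{4}$$

Let $t_0$ be the first $t<B$ with $G_t\le2V/B$, or $t_0=B$ if there is none. Set $b=h_{t_0}$. For $t<t_0$ we have $G_t\le2z_t$. So (3) and the greedy rule give
$$\mu[b]\le C\Delta,\qquad\mu[(k(\cdot,g_t)-b)_+]\le2V/B\quad\text{for every }t.\tag{5}$$

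*Step 2: cells are covered in thin slices.* Let $\bar h_t=\min(h_t,h_O)$ and
$$a_{tj}=R_j(t-1)-R_j(t)=\mu[\mathbf 1_{A_j}(\bar h_t-\bar h_{t-1})].$$
Fix $\theta\in(0,1/2]$, and call $(t,j)$ *thick* if $a_{tj}>2\theta V/B$. We claim that
$$E_B+\sum_{\text{thick}}a_{tj}\le C(\Delta/\theta+\theta V).\tag{6}$$

For $\tau\le1-\theta$, let $J_j(\tau)$ be the sum of the thick $a_{tj}$ with $t/B\in(\tau,\tau+\theta]$. Then
$$J_j(\tau)\le\theta V/B+d_j(\tau)+d_j(\tau+\theta).$$
Since $J_j(\tau)$ is either zero or above $2\theta V/B$, it is at most $2d_j(\tau)+2d_j(\tau+\theta)$. Sum over $j$ and integrate over $\tau$. By (4), the thick terms with $t/B\in(\theta,1-\theta]$ total at most $C\Delta/\theta$.

The remaining steps have total gain at most $2\theta V+C\Delta$, again by (4). Finally, $E_t$ is nondecreasing, so $E_{[1-\theta]}\le C\Delta/\theta$, while $E_B-E_{[1-\theta]}\le F_B-F_{[1-\theta]}$. This proves (6).

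*Step 3: thin slices spill.* Fix $u\in(0,1/2]$, and let $\varphi(y)=\min\{(y-u)_+/u,1\}$. If $(t,j)$ is not thick, let $\nu_{tj}$ be the measure with density
$$\mathbf 1_{A_j}\,\mathbf 1[b\le u^5/2]\,\big(\varphi(\bar h_t)-\varphi(\bar h_{t-1})\big)$$
with respect to $\mu$. Otherwise let $\nu_{tj}=0$. Put $\nu_j=\sum_t\nu_{tj}$, and denote the masses by $m_{tj}$ and $m_j$. Then $\sum_j\nu_j\le\mu$ and $m_{tj}\le2\theta V/(uB)$.

On the support of $\nu_{tj}$, we have $\bar h_t>\max(u,\bar h_{t-1})$. So both $k(x,g_t)$ and $k(x,o_j)$ exceed $u$ there. If $m_j>0$, draw $(X,t)$ with law $\nu_{tj}(dx)/m_j$ and apply Lemma 3 with $Y=g_t$. As $b\le u^5/2$ on the support of $\nu_j$,
$$\sum_tm_{tj}\,\nu_j[(k(\cdot,g_t)-b)_+]\ge m_j^2u^5/2.$$
Summing over $j$, and using (5) and Cauchy–Schwarz,
$$\frac{u^5}{2B}\Big(\sum_jm_j\Big)^2\le\frac{2\theta V}{uB}\cdot2V,\qquad\text{so}\qquad u\sum_jm_j\le\frac{3V\sqrt\theta}{u^2}.$$

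At a point with $\bar h_B\ge2u$ and $b\le u^5/2$, the increments of $\varphi(\bar h_t)$ sum to $1$, because $h_0\le b$. Hence (5) and (6) give
$$u\,\mu\{\bar h_B\ge2u\}\le u\,\mu\{b>u^5/2\}+\sum_{\text{thick}}a_{tj}+u\sum_jm_j\le C\Big(\frac\Delta{u^4}+\frac\Delta\theta+\frac{V\sqrt\theta}{u^2}\Big).$$
Choosing $\theta=(\Delta u^2/V)^{2/3}$ yields
$$u\,\mu\{\bar h_B\ge2u\}\le C\big(\Delta u^{-4}+(\Delta V^2)^{1/3}u^{-4/3}\big).\tag{7}$$

*Step 4: integration.* We have $h_B^2\le\bar h_B^2+2(h_B-h_O)_+$. Taking $\theta=\sqrt{\Delta/V}$ in (6) gives $E_B\le C\sqrt{\Delta V}$. Also,
$$\mu[\bar h_B^2]=\int_0^{1/2}8u\,\mu\{\bar h_B\ge2u\}\,du.$$
Bound the measure by $1$ for $u\le s/4$, and use (7) for larger $u$. Since $V\le2F_B\le2s$,
$$s^2\le s^2/4+C\big(\Delta s^{-3}+(\Delta s)^{1/3}+(\Delta s)^{1/2}\big).$$
One of the three terms in parentheses is therefore at least $cs^2$. As $s\le1$, each case gives $\Delta\ge cs^5$. ∎

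### A.2 Estimation Error

For a size-$B$ index set $I$, write $x_I$ for its points and $f_I=Uh_{x_I}$.

**Proof of Lemma 4.** Given $x_I$, the other points are iid. Since $e^{y-y^2/2}\le1+y$ for $y\ge0$,
$$\mathbb E\exp\sum_{n\notin I}\Big(\lambda f_I(x_n)-\frac{\lambda^2}2f_I(x_n)^2-\lambda F(x_I)\Big)\le1.$$
There are at most $(eN/B)^B$ index sets. By Markov's inequality and a union bound, all these sums are at most $N\varepsilon$ with probability $1-\delta/2$. Divide by $\lambda N$, restore the $B$ omitted terms, and use $U^2\le U$. ∎

**Proof of Lemma 5.** Say that $I\subseteq T$ *wins in* $T$ if it maximizes $F(x_I)$ among size-$B$ subsets of $T$, with our fixed tie-breaking. It then also wins in every smaller set containing it. Let $p=1-e^{-\lambda}$ and
$$W_I=\prod_{n\notin I}\frac{1-pf_I(x_n)}{1-pF(x_I)}.$$
Given $x_I$, reweighting by $W_I$ makes the other points iid with density at least $1-p$ relative to $P$. Each can thus be generated as a fresh draw from $P$ with probability $1-p$, and from some other law otherwise.

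Let $T$ contain each index independently with probability $1-p$. Keeping only the fresh draws shows that
$$\mathbb E\big[W_I\mathbf 1\{I\text{ wins in }[N]\}\big]\le\Pr[I\text{ wins in }T\mid I\subseteq T]=e^{\lambda B}\Pr[I\subseteq T,\ I\text{ wins in }T].$$
Summing over $I$, the overall winner $I^*$ satisfies $\mathbb EW_{I^*}\le e^{\lambda B}$. So $\log W_{I^*}\le\lambda B+\log(2/\delta)$ with probability $1-\delta/2$.

By concavity, $\log(1-py)\ge-\lambda y$ on $[0,1]$. Therefore
$$\log W_{I^*}\ge(N-B)pF^*-\lambda N\hat F(S^*).$$
Rearrange and use $1-\lambda/2\le p/\lambda\le1$. ∎

**Proof of Theorem 6.** The claim is trivial if $\varepsilon>1$. Otherwise, let $c_0\le1$ be the constant in Theorem 2. Lemma 5 with $\lambda=c_0/B$ gives
$$\hat F(S^*)\ge\Big(1-\frac{c_0}{2B}\Big)F^*-C\varepsilon.$$
Note that $(\alpha+c_0/B)(1-c_0/(2B))\ge\alpha$. Apply Theorem 2 with $O=S^*$, and Lemma 4 with $\lambda=\varepsilon^{3/8}$. With $s=s(\hat S)$,
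$$F(\hat S)\ge\alpha F^*+c_0s^5-\tfrac12\varepsilon^{3/8}s^2-C\varepsilon^{5/8}.$$
Young's inequality gives $\varepsilon^{3/8}s^2\le c_0s^5+C\varepsilon^{5/8}$. Finally, $s\ge\alpha\hat F(S^*)$ implies $s^5\ge c(F^*)^5-C\varepsilon$. ∎

### A.3 The Hypercube Example

**Proof of Proposition 7.** Let $M=2^a$ be large, $B=2^{M-1}$, $\rho=1-1/M$ and $u=(100M)^{-1/4}$. Work in $\mathbb R^{2M}$ with $k(x,y)=u^{4\|x-y\|^2}$, and place the cube $\{0,1\}^M$ in the first $M$ coordinates.

Identify those coordinates with $\mathbb F_2^a$, and color each odd vertex $z$ by its Hamming syndrome $\sum_iz_i\,i$. Number the colors $0,\dots,M-1$. Every even vertex has exactly one neighbor of each color. We use two kinds of weighted atoms:

- The midpoint of an edge has weight $4$ if its odd endpoint has color $0$, and weight $\rho^i$ if it has color $i\ge1$.
- Each even vertex $o$ has $M$ pendant atoms $o+\frac12\mathbf e_{M+j}$, each of weight $\rho^{M+1}$.

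For now the vertices are candidates of weight zero. A vertex has kernel value $u^{1+4j}$ with an atom from which it differs in $j$ integer coordinates. Its incident atoms thus have value $u$, and all other atoms together contribute at most
$$5Mu\big((1+u^4)^M-1\big)\le0.06Mu.$$
An atom used as a candidate gains $O(1)$ from atoms with the same half-integer coordinate, and $O(u^2)$ from each of the other $2M-1$ classes. Its gain is therefore $o(Mu)$.

Every vertex not of color $0$ gains at most $2Mu$. While only color-$0$ vertices have been selected, each remaining one gains at least $4M(u-u^5)$. So all color-$0$ vertices are selected first. Every atom then has coverage at least $u^5$, and from that point vertices gain only from incident atoms.

Suppose the colors below $i\ge1$ are exhausted. A remaining vertex of color $i$ gains $(u-u^5)M\rho^i$. Later colors gain less, and so do even vertices, because
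$$\sum_{j=i}^{M-1}\rho^j+M\rho^{M+1}<M\rho^i.$$
Hence the greedy algorithm selects exactly the $B$ odd vertices.

Pendant atoms carry a fraction $1/e+O(1/M)$ of the weight. After normalization, the odd vertices have coverage $\alpha u+O(u^5)$, and the even vertices have coverage $u$.

To obtain a pool, include each vertex once and each atom with a very large multiplicity proportional to its rational weight. All strict comparisons persist, and the coverages change by at most $u^5$. Since $u-u^5\le\hat F^*\le\hat F(\hat S)/\alpha$, the result follows. ∎

### A.4 A Small Substitute for the Hypercube

The hypercube has size exponential in its degree. Theorem 8 needs nearly the same geometry at polynomial size.

**Lemma 9.** *Fix $\beta\in(0,1/2]$. There is $K\ge2$ such that, for all large $M$ and all $B\ge M^K$, there is a bipartite graph on points of norm $O(\sqrt{\log B})$, in dimension $O(\log B)$, with these properties.*

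1. *One side has at most $B$ vertices, called hubs, none isolated. The other has at least $(2-10/M)B$ vertices, called sites, divided into layers $1,\dots,2M$.*
2. *Each site has exactly $M$ neighbors. Each hub has at most one neighbor in each layer.*
3. *Each edge has length $2$. Its midpoint has squared distance at least $5-\beta$ from every vertex other than its endpoints, and from the midpoint of every disjoint edge.*

**Proof.** Let $w$ be the least odd integer at least $\log_2M$, and let $\Lambda$ be a large integer depending on $\beta$. Use the cube $\{0,1\}^{\Lambda w}$, scaled by $2/\sqrt w$. The number of coordinate sets of size at most $j$ is at most $\Lambda^j(1+1/\Lambda)^{\Lambda w}\le e^w\Lambda^j$.

Set $\pi=M^6/\binom{\Lambda w}w\le M^6\Lambda^{-w}$. Independently, make each even point a hub with probability $\pi$. Assign each odd point to at most one layer, each layer having probability $(1-3/M)\pi/M$. Join hubs and sites at Hamming distance $w$.

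Condition on the presence of an edge $og$, whose endpoints differ on the coordinate set $A$. Call it *bad* in any of three cases.

(i) The hub $o$ has more than $M^5-2M^4$ neighbors in the layer of $g$. Its other neighbors in that layer are binomial with mean at most $M^5-3M^4$. Chebyshev's inequality bounds the probability by $M^{-3}$.

(ii) Another vertex violates property 3. A vertex differing from $o$ in $j$ coordinates outside $A$ has squared distance $1+4j/w$ from the midpoint. The expected number of violations is thus at most
$$2\pi(2e)^w\Lambda^{(1-\beta/4)w}\le2M^6(2e)^w\Lambda^{-\beta w/4}.$$

(iii) A disjoint edge $o'g'$, with coordinate set $A'$, violates property 3. Let $i=|A'\setminus A|\le w$, and let $j$ count the disagreements of $o$ and $o'$ outside $A\cup A'$. The midpoints have squared distance $(2i+4j)/w<5$, so $i+j<7w/4$. To specify such an edge, choose these $i+j$ coordinates, their division into the two types, the set $A\cap A'$, and the values of $o'$ on $A\cup A'$. This gives at most $(32e)^w\Lambda^{7w/4}$ possibilities, each present with probability at most $2\pi^2$. The expected number of violations is at most $2M^{12}(32e)^w\Lambda^{-w/4}$.

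Since $M\le2^w$, a large $\Lambda$ makes the total probability of being bad at most $3M^{-3}$.

A site has binomial degree with mean $M^6$, and at most $3M^3$ bad edges in expectation. By Chebyshev's and Markov's inequalities, it has at least $M^6-2M^5$ good edges with probability at least $1-4M^{-2}$. Retain only these sites and their good edges. Comparing expectations, some outcome has more than $2-8/M$ times as many retained sites as hubs.

Within a layer, any $n$ retained sites have at least $Mn$ neighbors, by (i). Hall's theorem assigns each site $M$ neighbors, disjointly within the layer. Keep these edges and delete isolated hubs.

The result has $B_0\le(4M)^\Lambda$ hubs. Take $\lfloor B/B_0\rfloor$ copies, separated using $\lceil\log_2B\rceil$ extra coordinates with values in $\{0,3\}$. With $K=2\Lambda+1$ we have $B_0\le B/M$, so there are at least $(2-8/M)(1-1/M)B$ sites. ∎

We will use the following consequences.

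- Each layer has at most $B/M$ sites, and the total deficit from this count is at most $10B/M$.
- Distinct hubs are at distance at least $\sqrt{5-\beta}-1>1$.
- By the parallelogram law and property 3, two neighbors of a vertex have squared distance at least $8-2\beta\ge7$. Midpoints of adjacent edges thus have squared distance at least $7/4$.
- Two hubs have at most two common neighbors. Indeed, these lie on a sphere of squared radius at most $4-7/4$, and any three points on it include a pair at squared distance at most $27/4<7$.

### A.5 Overfitting

**Proof of Theorem 8.** Choose $\beta\in(0,1/2]$ with $1/(8-4\beta)<1/8+\eta$, and let $\gamma_0=1/K$. Put
$$\ell=\log N,\qquad m=\frac N{B\ell^3},\qquad M=\lceil m^{0.51}\rceil,\qquad H=\sqrt{m\log m}.$$
Then $\log m=\Theta(\ell)$ and $B\ge M^K$, so Lemma 9 applies. Call the layers $1,\dots,M$, with their sites and edges, *live*. An event holds *overwhelmingly* if its failure probability is $O(N^{-p})$ for every fixed $p$. Intersections of polynomially many such events, with uniform bounds, also hold overwhelmingly.

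#### Bins and variants

The expected maximum $e_q$ of $q$ independent standard normals is asymptotic to $\sqrt{2\log q}$. Fix $q\ge2$ with $e_q>1.4\sqrt{\log q}$, and let $J=\lfloor\log m/\log q\rfloor$.

There is one *null bin*, and one *active bin* for each $(j,\xi)\in[J]\times\{0,1\}^q$. A *variant* $y\in[q]^J$ covers the null bin and the bins $(j,\xi)$ with $\xi_{y_j}=1$. There are at most $m$ variants, and each covers half of the active bins. Let $\mathbf 1_y$ be the indicator vector of the bins covered by $y$.

Suppose the active bins have iid Poisson counts with total mean $m$. Let $Z_{ji}$ be the count in the bins $(j,\xi)$ with $\xi_i=1$. The best variant covers $Z=\sum_j\max_iZ_{ji}$ active samples. Write $\mathbb EZ=m/2+\Gamma$.

Subtracting half the total count of group $j$ from $(Z_{ji})_{i\le q}$ gives a centered vector with covariance $\frac m{4J}I_q$. The central limit theorem and bounded second moments give $\Gamma=(e_q/2+o(1))\sqrt{mJ}$. So, for large $B$,
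$$0.7H\le\Gamma\le H.$$
Also $\operatorname{Var}Z\le\sum_{j,i}\operatorname{Var}Z_{ji}=O(m)$. The triangle inequality gives $\|Z-\mathbb EZ\|_p=O_p(\sqrt{m\ell})$ for each fixed $p$.

#### The points

Set
$$r^2=\frac{\log m}{8-4\beta},\quad a=\ell^{1/4}\log\ell,\quad b=\ell^{-1/4},\quad t^2=b^2(1+J2^{q-1})-2ab,\quad t_0^2=(4-\beta)r^2-a^2.$$
The last two are positive for large $B$, and $a^2+t^2=o(\ell)$. Add one coordinate per bin and one final coordinate, and define these points:

| Point | Position |
|---|---|
| Atom for edge $e$ and bin $\kappa$ | $(r\,\mathrm{mid}(e),\ a\mathbf e_\kappa,\ 0)$ |
| Variant $y$ of a live site $g$ | $(rg,\ b\mathbf 1_y,\ 0)$ |
| Hub $o$ | $(ro,\ 0,\ t)$ |
| Labeled point for hub $o$ | $(ro,\ 0,\ t_0)$ |

For one hub $o_1$, also label $(ro_1,0,t_0+1)$. The smallest distance in $\mathcal L$ is then $1$, and $d,R=O(\log N)$.

Let $v=e^{-r^2-a^2-t^2}$ and $v_0=e^{-(5-\beta)r^2}$. Then
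$$v=m^{-1/(8-4\beta)+o(1)},\qquad v_0/v=m^{-1/2-\Omega(1)}.\tag{8}$$
The labeled set covers every atom at exactly $v_0$. An atom on the edge $og$ has kernel value $v$ with $o$ and with the variants of $g$ that cover its bin. It has value $v\ell^{-2}$ with the other variants of $g$, and at most $v_0$ with all other hubs and variants.

Let
$$\zeta=\frac{v\ell^{-2}-v_0}{v-v\ell^{-2}}\sim\ell^{-2}.$$
Set $U=1$ on active atoms, $U=\zeta/(1+\zeta)$ on null atoms, and $U=0$ elsewhere.

We measure gains in units of $v(1-\ell^{-2})/N$. For hubs and variants, the objective is then exactly a weighted coverage problem with two kinds of elements:

- Each sample on $og$ has a *fixed part* worth $\zeta$. It is collected by $o$ or by any variant of $g$.
- Each active sample also has a *variable part* worth $1$. It is collected by $o$ or by a variant of $g$ covering its bin.

#### The distribution

Let $\lambda_i=10m(1-1/M)^{i-1}$, and define
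$$\chi_i=\begin{cases}\lambda_i-m/2-\Gamma,&i\le M,\\ \lambda_{M+1}-m/2+\Gamma-1.05H,&M<i\le2M.\end{cases}$$
All $\chi_i$ lie in $[3m,10m]$. Using $\lambda_i-\lambda_{i+1}=\lambda_i/M$, we have for $0\le i\le M$
$$\frac1M\sum_{j>i}\chi_j+m-\frac iM\Big(\frac m2+\Gamma\Big)=\lambda_{i+1}-1.05H.\tag{9}$$

We specify $P$ by its expected counts in $N$ draws.

- An edge in layer $i$ has expected count $\chi_i/(\zeta M)$. On a live edge, $m/M$ of this is spread equally over the active atoms. Everything else is on the null atom.
- Each hub, and each variant of a live site, has expected count $\ell^2$.

These counts total $O(Bm\ell^2)=o(N)$. Put the remaining mass at $(ro_1,0,-t_0)$, which has zero uncertainty and zero gain.

We work with independent Poisson counts of these means. Conditioning on a total of $N$ recovers the iid pool, and multiplies failure probabilities by $O(\sqrt N)$.

#### Concentration

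Poisson tail bounds give the following, overwhelmingly.

**(E1)** Every hub and variant appears in the pool. Each edge has total worth $O(m/M)$, and each live site has at most $2m$ active samples. Each active atom's count is within $\ell\sqrt{m/M}$ of its mean. The sum of fixed parts at a site, or at a hub over the layers above any $i$, is within $O(\zeta\ell\sqrt{m/\zeta})=O(\sqrt m)$ of its mean.

Reveal the active samples in two stages. First reveal each live site's bin counts, summed over its edges. Then assign each sample independently to a uniformly random edge of its site.

After the first stage, fix a best variant $y_g$ for each live site $g$, covering $Z_g$ active samples. If $g$ is in layer $i$, its *score* is $\lambda_i+Z_g-\mathbb EZ$. Call $g$ *fragile* if two counts $Z_{jp},Z_{jp'}$ in one of its groups differ by at most $\ell^3\sqrt{m/M}$. Call it *tied* if two such counts are equal.

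For $0\le i\le M$, let $Y_i(o)$ count the active samples on the edges of hub $o$, omitting those covered by $y_g$ at sites $g$ in layers at most $i$. Let $\bar Y_i(o)$ be its conditional mean after the first stage. Overwhelmingly, the following hold for all $o$ and $i$.

**(E2)** $\bar Y_i(o)\le\mathbb EY_i(o)+\sqrt m$.

Indeed, $M\bar Y_i(o)$ is a sum of at most $M$ independent terms, each with centered $L^p$ norm $O_p(\sqrt{m\ell})$. The Marcinkiewicz–Zygmund inequality bounds the centered $L^p$ norm of $\bar Y_i(o)$ by $O_p(\sqrt{m\ell/M})$. Now apply Markov's inequality with large $p$.

**(E3)** For $i\ge1$, only $O(M/\sqrt m)$ neighbors of $o$ in layers at most $i$ have score below $\lambda_i$.

Consecutive $\lambda_j$ differ by at least $3m/M$. The expected number of such neighbors is thus at most $1+M\,\mathbb E|Z-\mathbb EZ|/(3m)=O(M/\sqrt m)$. Sites are independent and $M/\sqrt m\ge m^{0.01}$, so a Chernoff bound applies.

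**(E4)** The hub $o$ has at most $\ell^5\sqrt M$ fragile neighbors, and at most $\ell^2M/\sqrt m$ tied neighbors.

Each $Z_{jp}-Z_{jp'}$ is a difference of independent Poisson variables of mean $m/(4J)$, so its point probabilities are $O(\sqrt{J/m})$. A site is therefore fragile with probability $O(\ell^{4.5}/\sqrt M)$, and tied with probability $O(\ell^{1.5}/\sqrt m)$. Chernoff bounds apply again.

Now condition on a first stage satisfying (E2)–(E4). Call a hub *exceptional* if $Y_i(o)>\bar Y_i(o)+1.02H$ for some $i$.

The $Y_i(o)$ are sums of independent Bernoulli variables over nested sets, with total variance at most $m+\sqrt m$. For independent centered variables bounded by $1$ with total variance at most $D$, the maximal Bernstein inequality bounds the chance that some partial sum exceeds $x$ by $\exp(-x^2/(2D+2x/3))$. Since $1.02^2/2>0.52$, each hub is exceptional with probability at most $\phi:=m^{-0.52}$.

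Being exceptional is increasing in the indicators of the samples assigned to that hub. The assignment indicators of independent balls are negatively associated, and so are increasing functions of disjoint sets of them. They therefore satisfy the product bound for intersections and the upper Chernoff bound (Dubhashi and Ranjan, 1998). This gives the following, overwhelmingly.

**(E5)** There are at most $2B\phi$ exceptional hubs. Each site has at most $\ell$ exceptional neighbors. For each hub $o$, at most $2\ell^5M^{3/2}\phi$ exceptional hubs are adjacent to fragile neighbors of $o$.

For the second statement, the failure probability is at most $(M\phi)^\ell$, and $M\phi=O(m^{-0.01})$. The other two are Chernoff bounds on sets fixed by the first stage.

#### The greedy run

Assume (E1)–(E5). An atom used as a candidate improves on $v_0$ only on its own edge and on adjacent edges. By (8), its gain is at most
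$$O\Big(\frac m{Mv}+\frac{m\,e^{-7r^2/4}}v\Big)=o(m).\tag{10}$$
The same bound holds for its gain under $P$.

Call a live site *open* once one of its variants has been selected, and *strong* if its score is at least $\lambda_M$.

**Claim.** *While some strong site is not open, UHerding selects only exceptional hubs and variants of sites that are not yet open.*

We argue by induction on the steps. At an unopened site $g$, previously selected hubs have removed at most $\ell$ edges, of total worth $O(\ell m/M)=o(\sqrt m)$. So, for a constant $C_1$, the gain of $y_g$ is at least the score of $g$ minus $C_1\sqrt m$.

The largest available gain $G$ therefore satisfies $G\ge\lambda_M-C_1\sqrt m>3m$. This excludes atoms, by (10). It also excludes variants of open sites, which gain at most $2m$.

Suppose a non-exceptional hub $o$ has gain $G$. Let $i\in\{0,\dots,M-1\}$ be least such that
$$\lambda_{i+1}\le G+C_1\sqrt m.\tag{11}$$
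If $i\ge1$, every site with score at least $\lambda_i$ is open, since otherwise it would offer more than $G$. By (E3), the unopened neighbors of $o$ in layers at most $i$ contribute only $O(M/\sqrt m)\cdot O(m/M)=O(\sqrt m)$ to its gain.

Next, we bound the effect of sites opened with a variant other than $y_g$. Removing at most $\ell$ edges changes any difference $Z_{jp}-Z_{jp'}$ by at most $2^q\ell^2\sqrt{m/M}$, by (E1). Such a site must therefore be tied, or else be fragile and adjacent to an exceptional hub.

Two hubs share at most two sites. So, by (E4) and (E5), $o$ has at most $\ell^2M/\sqrt m+4\ell^5M^{3/2}\phi$ such neighbors. All variants cover the same number of active bins, so on one edge their covered counts differ by $O(\ell^2\sqrt{m/M})$. The total effect on the gain of $o$ is
$$O\big(\ell^4\sqrt M+\ell^7M\phi\sqrt m\big)=o(\sqrt m).$$

It follows that $G$ is at most the fixed parts at $o$ in layers above $i$, plus $Y_i(o)$, plus $O(\sqrt m)$. The unconditional mean of the first two terms is at most the left side of (9), since missing edges only lower it. Using (E1), (E2), and that $o$ is not exceptional,
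$$G\le\lambda_{i+1}-1.05H+1.02H+O(\sqrt m).$$
As $H/\sqrt m\to\infty$, this contradicts (11). The claim follows.

#### The shortfall

Apply (E3) with $i=M$ and count edges from both sides. Only $O(B/\sqrt m)$ live sites fail to be strong, so there are $B-O(B/\sqrt m)$ strong sites.

If UHerding opens all of them, it has only $O(B/\sqrt m)$ other selections. If it does not, the claim applies to the whole run, and at most $2B\phi$ selections fail to open a site. In either case, all but $O(B/\sqrt m)$ selections open distinct sites.

Under $P$, any variant in layer $i$ gains $\chi_i+m/2=\lambda_i-\Gamma$ over $\mathcal L$, and any candidate gains $O(m)$. By subadditivity, in our units,
$$F(\hat S)-F(\emptyset)\le\frac BM\sum_{i\le M}(\lambda_i-\Gamma)+O(B\sqrt m)=B\big(10\alpha m-\Gamma+O(\sqrt m)\big).$$
The hubs are all in the pool, number at most $B$, and collect every fixed and variable part. So (9) with $i=0$ gives
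$$F^*-F(\emptyset)\ge B\big(10m-1.05H-O(m/M)\big).$$

Now $0.7-1.05\alpha>0.036$, and $F(\emptyset)\le v_0$ in the original scale. Returning to that scale and using (8),
$$\alpha F^*-F(\hat S)\ge0.03\,\frac{vBH}N-v_0=\Omega\Big(\frac{v\sqrt{B/N}}{\log N}\Big),\qquad F^*\ge v\ell^{-3}.$$
Since $v=(B/N)^{1/(8-4\beta)+o(1)}$, this proves part (a).

For part (b), use the kernel $\min\{1,k/v\}$. Its Lipschitz constant is $2\sqrt{\log(1/v)}=O(\sqrt{\log N})$. On the atoms, the values of all hubs, variants and labeled points are multiplied by exactly $1/v$. Gains of atoms used as candidates are multiplied by at most $1/v$. The whole argument therefore applies with the unit divided by $v$, and the shortfall becomes $\Omega(\sqrt{B/N}/\log N)$. ∎
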